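# Loss Estimation Can Make Gibbs Measures Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs measures built on the maximum mean discrepancy (MMD) give robust inference for simulator models, but sacrifice statistical efficiency. Their loss is usually estimated from $m$ pseudo-observations. Existing theory treats the resulting change of target as an error, to be removed by making $m$ large relative to the sample size $n$. We characterise this target and find that the simulation noise can restore full efficiency. The posterior mean is efficient for every regular model and every bounded characteristic kernel if and only if $n^{3/4}\lesssim m\ll n$. In the same universal sense, the posterior is asymptotically normal with efficient centre and precision $m$ times the Fisher information if and only if $n^{2/3}\lesssim m\ll n$. It agrees with the intended Gibbs measure if and only if $m\gg n$. Under misspecification, the ratio $m/n$ determines which parameter is learnt. These results rest on a finite-sample, dimension-free expansion of the target that requires no assumptions on the model or the data.

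## 1 Introduction

Generalised Bayesian inference replaces the log likelihood by a loss (Bissiri et al., 2016). For models that can only be simulated, a common choice is the MMD (Park et al., 2016; Chérief-Abdellatif and Alquier, 2020; Pacchiardi and Dutta, 2021). It needs neither densities nor summary statistics, and it resists outliers. Its main drawback is that minimum-MMD estimators are generally inefficient, by an amount that depends on the kernel (Briol et al., 2019).

The MMD between a model and the data must itself be estimated by simulation, and a sampler that uses this estimate targets a different measure. Frazier, Knoblauch and Drovandi (2024) began the asymptotic study of this *implicit target*. They asked how many simulations bring it close to the intended measure, and when such procedures are preferable to a Bayes posterior. Their results and the later ones reviewed below give sufficient budgets. They do not identify the implicit target when $m$ is comparable to or smaller than $n$.

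The current paper identifies it. Averaging over pseudo-observations turns the MMD into a regularised Kullback–Leibler divergence, and the regularisation vanishes as $m/n\to0$. The kernel and the learning rate then drop out of the limit, and the Fisher score takes their place, although no density is ever evaluated or estimated. The asymptotic variance of the posterior mean improves monotonically as $m/n$ decreases, so the exact Gibbs measure is the least efficient member of the family. We also find exactly how far $m$ can be reduced, and what is lost in robustness.

## 2 Motivation and Setup

Let $y_{1:n}$ be observations in $\mathcal Y$ with empirical measure $P_n$. The model $\{P_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$ has jointly measurable densities $p_\theta$, and the prior has density $\pi$. We write $Qf=\int f\,\mathrm dQ$.

### 2.1 The Implicit Target

Let $k$ be a measurable positive semi-definite kernel with separable reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$. We take $k$ bounded, and normalise it so that $k(y,y)\le1$. Put $\phi(y)=k(y,\cdot)$, $\mu_Q=Q\phi$ and $\mu_\theta=\mu_{P_\theta}$. The data enter through $a=\mu_{P_n}$. The exact and estimated losses are

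$$\mathsf L_n(\theta)=\frac n2\|\mu_\theta-a\|^2,\qquad \mathsf L_{m,n}(\theta)=\frac n2\Big\|\frac1m\sum_{j=1}^m\phi(U_j)-a\Big\|^2,\qquad U_{1:m}\overset{\rm iid}\sim P_\theta .$$

Up to an additive constant, $\mathsf L_{m,n}$ is $n/2$ times estimator (4) of Frazier et al. (2024). A factor of order $n$ is needed for the exact measure to have spread $n^{-1/2}$. For a fixed learning rate $\omega>0$, the exact Gibbs measure is $\pi(\theta\mid\mathsf L_n)\propto\pi(\theta)e^{-\omega\mathsf L_n(\theta)}$. A pseudo-marginal sampler (Andrieu and Roberts, 2009) run with $\mathsf L_{m,n}$ instead targets

$$\overline\pi(\theta\mid\mathsf L_{m,n})\propto\pi(\theta)Z(\theta),\qquad Z(\theta)=\mathbb E_{U_{1:m}}\big[e^{-\omega\mathsf L_{m,n}(\theta)}\big].$$

We abbreviate this measure to $\overline\pi$, and denote its mean by $\bar\theta_n$. Its behaviour is governed by

$$\lambda=\omega n/m .$$

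### 2.2 Existing Results

Frazier et al. (2024) bound the distance between $\overline\pi$ and $\pi(\cdot\mid\mathsf L_n)$ through the bias and variance of the loss estimate. Their recommendation $m\asymp\sqrt n$ for the MMD is derived for the loss without the factor $n$. The revised analysis of Frazier et al. (2025) obtains standard concentration for $m$ of order $n$, and develops an exact gradient-based sampler. Lu et al. (2026) obtain convergence in total variation for $m\gg n^2$ with unbiased loss estimates, and for $m\gg n^{3/2}$ after a correction. Pacchiardi and Dutta (2021, Remark 5) leave open the asymptotic normality of the implicit target as $m$ and $n$ diverge together.

Several ideas that we use have precedents. Miller and Dunson (2019) and Dewaskar et al. (2023) use large deviations to connect closeness of simulated and observed data with relative entropy. The loss (1) below is a variant of the KALE divergence of Glaser et al. (2021), whose duality and interpolation properties are known; see also Stein et al. (2024). Approximate Bayesian computation with a small tolerance weights finitely many summaries optimally (Li and Fearnhead, 2018; Frazier et al., 2018), and specially chosen distances can make it efficient (Frazier, 2020). Carrasco and Florens (2000) weight infinitely many moments optimally by explicitly inverting a regularised covariance operator.

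### 2.3 Motivating Example

Let $P_\theta=\mathcal N(\theta b,\Sigma)$ on $\mathbb R^2$ and, for this example only, take the unbounded kernel $k(y,y')=y^\top y'$. A Gaussian integral gives

$$Z(\theta)\propto\exp\Big\{-\frac m2(\bar y-\theta b)^\top(\Sigma+\lambda^{-1}\mathrm{Id})^{-1}(\bar y-\theta b)\Big\}.$$

The centre is the ordinary least squares estimate as $\lambda\to0$, and the generalised least squares estimate as $\lambda\to\infty$. With $b=(1,1)^\top$ and $\Sigma=\mathrm{diag}(1,9)$, the exact Gibbs measure has efficiency 36%, while $\lambda=1$ gives 95%.

A characteristic kernel has infinitely many non-Gaussian features in general, and the number that matter grows with $\lambda$. Whether the example survives therefore depends on a Gaussian approximation that is uniform in $\lambda$.

## 3 A Sharp Asymptotic Theory

We answer three questions.

1. For fixed $m$ and $n$, which loss does $\overline\pi$ actually use? (Theorem 1)
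2. How does $\overline\pi$ behave as $n\to\infty$, and for which $m=m(n)$ is it efficient? (Theorems 2 and 3)
3. What does it learn if the model is wrong? (Theorem 4)

### 3.1 Preliminaries

We write $x_n\lesssim x_n'$ if $x_n=O(x_n')$, and $x_n\ll x_n'$ if $x_n=o(x_n')$. The Euclidean norm is $|\cdot|$, and $\|Q-Q'\|_{\rm TV}=\sup_A|Q(A)-Q'(A)|$. The Hellinger distance is given by $d_H^2(Q,Q')=\int(\sqrt q-\sqrt{q'})^2$. The covariance operator $\Sigma_Q=Q[(\phi-\mu_Q)\otimes(\phi-\mu_Q)]$ has trace at most one, so

$$D_\lambda(Q)=\log\det(\mathrm{Id}+\lambda\Sigma_Q)\le\lambda .$$

### 3.2 The Implicit Loss (fixed $n$, fixed $m$)

Define

$$\mathsf G_\lambda(\theta,a)=\min_Q\Big\{\mathrm{KL}(Q\|P_\theta)+\frac\lambda2\|\mu_Q-a\|^2\Big\},\tag{1}$$

where $Q$ ranges over probability measures. Let $Q_\theta$ be the unique minimiser. Define also

$$W(Q)=\mathbb E_{U_{1:m}\overset{\rm iid}\sim Q}\exp\Big\{-\frac{m\lambda}2\Big\|\frac1m\sum_{j=1}^m\phi(U_j)-\mu_Q\Big\|^2\Big\}.$$

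**Theorem 1.** *There are universal constants $c_0,C>0$ for which the following hold for all $m,n,\omega,\theta$ and all $a\in\mathcal H$.*

*(i) $Z(\theta)=e^{-m\mathsf G_\lambda(\theta,a)}\,W(Q_\theta)$, and $e^{-\lambda/2}\le W\le1$.*

*Suppose further that a probability measure $Q$ and a number $K$ satisfy $K\ge1+\log(1+\lambda)+D_\lambda(Q)$ and $\lambda K\le c_0m$. Then*

*(ii) $|\log W(Q)+\tfrac12D_\lambda(Q)|\le C\lambda K/m$;*

*(iii) $|\log W(Q')-\log W(Q)|\le C\sqrt{\lambda K}\,d_H(Q,Q')$ whenever $\lambda\,d_H^2(Q,Q')\le K$.*

The choice $K=1+2\lambda$ always meets the first requirement. Hence, for $m\gg n^{2/3}$, the density of $\overline\pi$ is within a factor $1+o(1)$ of the density proportional to

$$\pi(\theta)\exp\{-m\mathsf G_\lambda(\theta,a)-\tfrac12D_\lambda(Q_\theta)\},$$

uniformly over parameters, models and data sets.

Part (i) is the usual change of measure from large deviations. For fixed $\lambda$, the determinant in (ii) is classical (Bolthausen, 1986), and Delgadino et al. (2026, Proposition 5.4) bound the absolute error by $C_\lambda/m$. We need a relative error bound as $\lambda$ diverges, when $W$ can be extremely small, together with the Lipschitz bound (iii).

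### 3.3 Joint Asymptotics (large $n$, large $m$)

**Assumption 1.** The kernel is characteristic: $Q\mapsto\mu_Q$ is injective on probability measures.

**Assumption 2.** $\Theta$ is bounded and $\theta_0$ is an interior point. Write $t=\theta-\theta_0$, and write $P_0,p_0,\mu_0$ for $P_{\theta_0},p_{\theta_0},\mu_{\theta_0}$.

1. For some $s\in L^2(P_0)^d$ with nonsingular $\mathcal I=P_0ss^\top$, we have $\int\{\sqrt{p_\theta}-\sqrt{p_0}(1+t^\top s/2)\}^2=O(|t|^4)$.
2. $\inf_{|t|>\delta}\|\mu_\theta-\mu_0\|>0$ for every $\delta>0$.
3. $\pi$ is bounded, $\pi(\theta_0)>0$, and $\pi(\theta)=\pi(\theta_0)+O(|t|)$.

**Assumption 3.** $y_{1:n}\overset{\rm iid}\sim P_0$, and the loss uses $a=\mu_{P_n}+\Delta_n$ with $\|\Delta_n\|=O_p(\sqrt{\min\{m,n\}}/n)$.

The first part of Assumption 2 is differentiability in quadratic mean with a second-order remainder. It implies $P_0s=0$. The score $s$ may be unbounded, and no smoothness in $y$ is required. Given Assumption 1, the second part holds for any identifiable model that is continuous in total variation on a compact $\Theta$. The main case of Assumption 3 is $\Delta_n=0$. The general case lets an adversary replace $O(\sqrt{\min\{m,n\}})$ observations.

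Write $\bar f=f-P_0f$, and let $\|\cdot\|_2$ be the norm of $L^2(P_0)$. The limit is described by the kernel ridge approximation $s_\lambda\in\mathcal H^d$ of the score:

$$s_{\lambda,j}=\operatorname*{argmin}_{f\in\mathcal H}\big\{\|s_j-\bar f\|_2^2+\lambda^{-1}\|f\|^2\big\},\qquad J_\lambda=P_0ss_\lambda^\top,\qquad\psi_\lambda=J_\lambda^{-1}s_\lambda .$$

The difficulty of the problem is measured by

$$K_\lambda=1+\log(1+\lambda)+D_\lambda(P_0)+\lambda\operatorname{tr}(\mathcal I-J_\lambda).$$

Lemma 5 shows that $J_\lambda\to\mathcal I$ and $K_\lambda=o(\lambda)$ as $\lambda\to\infty$.

#### 3.3.1 Asymptotic Normality and Posterior Mean

**Theorem 2.** *Suppose Assumptions 1–3 hold and $nK_\lambda/m^2\to0$, which is automatic if $m\gtrsim n^{2/3}$. Let $r=\min\{m,n\}$ and $\tilde\theta_n=\theta_0+\langle\psi_\lambda,a-\mu_0\rangle$. Then $K_\lambda/\sqrt r\to0$, and*

$$\big\|\overline\pi-\mathcal N\big(\tilde\theta_n,(mJ_\lambda)^{-1}\big)\big\|_{\rm TV}=O_p\Big(\frac{K_\lambda}{\sqrt r}\Big),\qquad|\bar\theta_n-\tilde\theta_n|=O_p\Big(\frac{K_\lambda}r\Big).$$

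When $m\ll n$, the posterior has spread $m^{-1/2}$, but its mean can be much more accurate than that. To state how much, put $V_\lambda=\operatorname{Var}_{P_0}(\psi_\lambda)$, with $V_0$ and $V_\infty$ defined as limits. Let

$$\hat\theta_n=\theta_0+\mathcal I^{-1}P_ns$$

be the expansion shared by all asymptotically efficient estimators.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $\sqrt nK_\lambda/m\to0$, which is automatic if $m\gtrsim n^{3/4}$. Let $\lambda\to\lambda_*\in[0,\infty]$.*

*(i) If $\Delta_n=0$, then $\sqrt n(\bar\theta_n-\theta_0)\Rightarrow\mathcal N(0,V_{\lambda_*})$. The matrix $V_\lambda$ is non-increasing in $\lambda$ in the positive semi-definite order. It runs from $V_0$, the asymptotic covariance of the mean of $\pi(\cdot\mid\mathsf L_n)$, to $V_\infty=\mathcal I^{-1}$.*

*(ii) If $\lambda_*=\infty$, then $\sqrt n(\bar\theta_n-\hat\theta_n)=o_p(1)$. Moreover, for $\theta\sim\overline\pi$, the law of*

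$$\bar\theta_n+\sqrt{m/n}\,(\theta-\bar\theta_n)$$

*is within $o_p(1)$ in total variation of the Bayes posterior $\pi(\cdot\mid y_{1:n})$.*

Part (ii) recovers the Bayes posterior of the uncorrupted sample even if $O(\sqrt m)$ observations have been replaced. The shrinkage factor is known, so first-order calibration does not require tuning $\omega$. Zhao and Tang (2026) use a similar shrinkage to recover full-data pseudo-posteriors from subsampled ones.

#### 3.3.2 Sharp Thresholds

Call a kernel, model, prior and $\theta_0$ a *regular problem* if Assumptions 1–3 hold with $\Delta_n=0$. None of these objects may depend on $n$. The following is our main result.

**Theorem 3.** *Fix $\omega>0$ and a sequence $m=m(n)$.*

*(i) $\|\overline\pi-\mathcal N(\hat\theta_n,(m\mathcal I)^{-1})\|_{\rm TV}=o_p(1)$ in every regular problem if and only if $n^{2/3}\lesssim m\ll n$.*

*(ii) $\sqrt n(\bar\theta_n-\hat\theta_n)=o_p(1)$ in every regular problem if and only if $n^{3/4}\lesssim m\ll n$.*

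*(iii) $\|\overline\pi-\pi(\cdot\mid\mathsf L_n)\|_{\rm TV}=o_p(1)$ in every regular problem if and only if $m\gg n$.*

*If $\liminf m/n^{3/4}=0$, there is a regular problem in which $\bar\theta_n$ is not even $\sqrt n$-consistent.*

The thresholds have no logarithmic gaps. The ranges in (ii) and (iii) are disjoint, so a budget that always reproduces the exact Gibbs measure cannot always be efficient.

The two exponents have a common source. The factor $W$ in Theorem 1 can move the posterior by almost $\lambda/m\asymp n/m^2$. This equals the posterior spread $m^{-1/2}$ at $m=n^{2/3}$, and the sampling error $n^{-1/2}$ at $m=n^{3/4}$.

### 3.4 Misspecification

Efficiency has a cost in robustness. Among $\psi\in\mathcal H^d$ with $P_0\psi s^\top=\mathrm{Id}$, the influence function $\psi_\lambda$ minimises

$$\operatorname{Var}_{P_0}(v^\top\psi)+\lambda^{-1}\|v^\top\psi\|^2$$

for every $v\in\mathbb R^d$ (Lemma 5). The second term bounds $n$ times the squared bias caused by moving $P_0$ a distance $(\lambda n)^{-1/2}$ in MMD. Thus $m$ sets the radius of protection in a trade-off of the kind studied by Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022).

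For fixed misspecification, let $P_0$ now be arbitrary, with embedding $\mu_0$. Define

$$\mathsf R_0(\theta)=\tfrac12\|\mu_\theta-\mu_0\|^2,\qquad\mathsf R_\lambda(\theta)=(1+\lambda^{-1})\mathsf G_\lambda(\theta,\mu_0),\qquad\mathsf R_\infty(\theta)=\mathrm{KL}(P_0\|P_\theta).$$

**Assumption 4.** $y_{1:n}\overset{\rm iid}\sim P_0$ and $a=\mu_{P_n}$. The set $\Theta$ is compact, and $\theta\mapsto p_\theta$ is continuous into $L^1$. The prior has support $\Theta$ and a positive continuous density.

**Theorem 4.** *Suppose Assumptions 1 and 4 hold, $m\gg\sqrt n$, and $\lambda\to\lambda_*\in[0,\infty]$. Suppose $\mathsf R_{\lambda_*}$ is finite and continuous, with unique minimiser $\theta_*$.*

*(i) The mass of $\overline\pi$ outside any neighbourhood of $\theta_*$ is $o_p(1)$.*

*(ii) Suppose also that $\lambda_*<\infty$, that $\theta_*$ is interior, that $\theta\mapsto p_\theta$ is $C^2$ into $L^1$ near $\theta_*$, and that $\mathsf H_*=\nabla^2\mathsf R_{\lambda_*}(\theta_*)$ is positive definite. If $\check\theta_n$ minimises $\mathsf G_\lambda(\cdot,a)$, then*

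$$\Big\|\overline\pi-\mathcal N\Big(\check\theta_n,\frac{1+\lambda_*}{\omega n}\mathsf H_*^{-1}\Big)\Big\|_{\rm TV}=o_p(1).$$

For $\sqrt n\ll m\ll n$, the implicit target therefore learns the Kullback–Leibler projection, as a Bayes posterior does. In a normal location model this is the mean of $P_0$, provided that mean lies in $\Theta$. Protection against a fixed fraction of outliers is lost, whatever the kernel.

## 4 Applications

### 4.1 Gaussian Kernels

Theorem 3 concerns the worst regular problem. Smooth problems allow fewer simulations.

**Lemma 1.** *Let $k$ be a Gaussian kernel on $\mathbb R^p$. Suppose $P_0e^{c|y|}<\infty$ for some $c>0$, and $s$ is a polynomial in $y$. Then $K_\lambda\le C\log^C(e+\lambda)$ for some $C$.*

This covers normal and Poisson models, among other exponential families. For these, Corollary 1 gives efficiency whenever $\sqrt n\log^Cn\ll m\ll n$. The exponent $1/2$ cannot be lowered.

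**Lemma 2.** *Let $P_\theta=\mathcal N(\theta,1)$, $\Theta=[-1,1]$ and $\theta_0=0$. Take any bounded kernel, and suppose $\liminf m/\sqrt n<\infty$. Then $\sqrt n(\bar\theta_n-\hat\theta_n)=o_p(1)$ fails for at least one of the priors $\pi\propto1$ and $\pi\propto e^\theta$.*

### 4.2 The Unbiased Estimator

Park et al. (2016) and Pacchiardi and Dutta (2021) estimate the loss by a U-statistic. If $k(y,y)$ is constant, this version of the loss is

$$\frac m{m-1}\cdot\frac n2\Big\|\frac1m\sum_j\phi(U_j)-\Big(1-\frac1m\Big)\mu_{P_n}\Big\|^2+\text{constant}.$$

This is our setting with learning rate $\omega m/(m-1)$ and $\Delta_n=-\mu_{P_n}/m$. Assumption 3 holds for $m\gtrsim n^{2/3}$, and the proof of Theorem 2 is uniform over learning rates in compact subsets of $(0,\infty)$. The centre moves by $O(\sqrt{K_\lambda}/m)$. The three sufficiency statements of Theorem 3 therefore also hold for this estimator.

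## 5 Discussion

For MMD-based Gibbs measures, $m$ selects a statistical procedure. In regular problems, $m\gg n$ gives the intended measure. Taking $m\asymp n$ gives a bounded influence function with no larger asymptotic variance. Taking $n^{3/4}\lesssim m\ll n$ gives the efficiency of the likelihood, together with its sensitivity to fixed misspecification.

These are statements about the target, and we have not analysed mixing times. Pseudo-marginal weights can be very variable for large $\lambda$, and computing $\bar\theta_n$ to accuracy $n^{-1/2}$ takes about $n/m$ effective draws. Moderate values of $\lambda$ may therefore be the useful ones in practice. Our counterexamples use the diagonal terms of $\mathsf L_{m,n}$, so we do not claim the lower thresholds for the U-statistic. Unbounded kernels, dependent data and other estimated losses are not covered.

# Appendix

## A Technical Lemmas

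We repeatedly use $\|f\|_\infty\le\|f\|$ for $f\in\mathcal H$.

### A.1 Lemma 3

**Lemma 3.** *The function*

$$\Phi(f)=\langle f,a\rangle-\log P_\theta e^f-\|f\|^2/(2\lambda)$$

*has a unique maximiser $f_\theta\in\mathcal H$. We have $\mathsf G_\lambda(\theta,a)=\Phi(f_\theta)$, $\mathrm dQ_\theta\propto e^{f_\theta}\mathrm dP_\theta$ and $f_\theta=\lambda(a-\mu_{Q_\theta})$. Theorem 1(i) holds, and*

$$\frac\lambda{2(1+\lambda)}\|\mu_\theta-a\|^2\le\mathsf G_\lambda(\theta,a)\le\frac\lambda2\|\mu_\theta-a\|^2.\tag{2}$$

*Proof.* The function $\Phi$ is smooth and strongly concave, so it has a unique maximiser $f$. Let $\mathrm dQ_*\propto e^f\mathrm dP_\theta$. The first-order condition is $f=\lambda(a-\mu_{Q_*})$. Expanding the square gives, for all $x\in\mathcal H$,

$$\frac\lambda2\|x-a\|^2=\Phi(f)+\frac\lambda2\|x-\mu_{Q_*}\|^2-\{\langle f,x\rangle-\log P_\theta e^f\}.\tag{3}$$

With $x=\mu_Q$, the objective in (1) becomes $\Phi(f)+\mathrm{KL}(Q\|Q_*)+\frac\lambda2\|\mu_Q-\mu_{Q_*}\|^2$. Hence $Q_\theta=Q_*$ and $\mathsf G_\lambda=\Phi(f)$.

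With $x=m^{-1}\sum_j\phi(U_j)$, the term in braces in (3) is $m^{-1}\sum_j\log(\mathrm dQ_*/\mathrm dP_\theta)(U_j)$. Multiplying by $-m$, exponentiating and integrating gives the factorisation of $Z$. Jensen's inequality gives $W(Q)\ge\exp(-\lambda\operatorname{tr}\Sigma_Q/2)\ge e^{-\lambda/2}$.

For the upper bound in (2), take $Q=P_\theta$. For the lower bound, insert Hoeffding's inequality $\log P_\theta e^f\le P_\theta f+\|f\|^2/2$ into $\Phi$ and maximise. $\square$

### A.2 Lemma 4

In this lemma, $\phi$ is any measurable map into the unit ball of a finite-dimensional Euclidean space. All constants are universal.

**Lemma 4.** *Put $\beta=\lambda/m$ and $D=D_\lambda(Q)$. Let $g$ be bounded with $Qg=0$, and let a dot denote the derivative at $u=0$ along $(1+ug)Q$. Then $|\dot D|\le2\sqrt{\lambda D}\,\|g\|_{L^2(Q)}$. Moreover, there is $c_1>0$ such that, if $K\ge1+\log(1+\lambda)+D$ and $\beta K\le c_1$, then*

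$$|e^{D/2}W(Q)-1|\le C\beta K\le\tfrac12,\qquad|\dot W|\le C\sqrt{\lambda K}\,W(Q)\,\|g\|_{L^2(Q)}.$$

*Proof.* **Step 1: Gaussian representation.** We start from the Hubbard–Stratonovich identity. Let $\zeta\sim\mathcal N(0,\lambda\,\mathrm{Id})$, and set

$$\xi(y)=\langle\zeta,\phi(y)-\mu_Q\rangle,\qquad\chi=Qe^{\mathrm i\xi/\sqrt m},\qquad M_j=Q\xi^j.$$

The Gaussian characteristic function gives $W(Q)=\mathbb E\chi^m$. Also $\mathbb Ee^{-M_2/2}=e^{-D/2}$.

Define the tilted expectation $\tilde{\mathbb E}[X]=e^{D/2}\mathbb E[e^{-M_2/2}X]$. Under it, $\zeta=B^{1/2}z$ with $z$ standard normal and $B=(\Sigma_Q+\lambda^{-1}\mathrm{Id})^{-1}$. The process $\xi$ then has covariance and variance

$$c(y,y')=\langle\phi(y)-\mu_Q,B(\phi(y')-\mu_Q)\rangle,\qquad\ell(y)=c(y,y).$$

We have $|c|\le4\lambda$. If $\sigma_j$ are the eigenvalues of $\Sigma_Q$, the integral operator of $c$ on $L^2(Q)$ has nonzero eigenvalues $\lambda\sigma_j/(1+\lambda\sigma_j)\le1$. Their sum is $Q\ell\le D$. Consequently,

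$$Q\ell^2\le4\lambda D,\qquad\iint c^2\,\mathrm dQ\,\mathrm dQ\le D.$$

Since $\dot\Sigma_Q=Q[g(\phi-\mu_Q)^{\otimes2}]$, we have $\dot D=Q[g\ell]$. The bound on $\dot D$ follows by Cauchy–Schwarz.

The identity $\tilde{\mathbb E}\,\xi(y)^3\xi(y')^3=6c(y,y')^3+9\ell(y)c(y,y')\ell(y')$ and Minkowski's inequality give

$$\tilde{\mathbb E}M_2\le K,\qquad\tilde{\mathbb E}M_3^2\le60\lambda K,\qquad(\tilde{\mathbb E}M_4^2)^{1/2}\le\sqrt{105}\,Q\ell^2\le C\lambda K.\tag{4}$$

**Step 2: expansion on a good event.** Let $\eta=1/100$, $T=M_4/m$ and $\mathcal E=\{T\le\eta(1+M_2)\}$. Since $M_2^2\le M_4$, on $\mathcal E$ we have $M_2\le m$, and hence $|\chi-1|\le M_2/(2m)\le1/2$. Taylor's theorem gives

$$\Big|m\log\chi+\frac{M_2}2+\frac{\mathrm iM_3}{6\sqrt m}\Big|\le\frac{M_4}{24m}+\frac{M_2^2}{4m}\le T.$$

Therefore, on $\mathcal E$,

$$|\operatorname{Re}\chi^m-e^{-M_2/2}|\le e^{-M_2/2}(Te^T+M_3^2/m),\qquad|\chi|^{m-1}\le2e^{-M_2/2+T}.\tag{5}$$

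**Step 3: an exponential moment.** We have $M_2\le|z|^2$ and $\|\xi\|_\infty\le2\sqrt\lambda|z|$. Thus $M_2^{1/2}$ and $M_4^{1/4}$ are seminorms in $z$ with Lipschitz constants at most $1$ and $(4\lambda)^{1/4}$.

An $L$-Lipschitz function of $z$ exceeds its mean by more than $L\sqrt{2x}$ with probability at most $e^{-x}$ (Boucheron et al., 2013, Theorem 5.6). So with tilted probability at least $1-2e^{-x}$, both $M_2\le2K+4x$ and $M_4\le C\lambda(K+x^2)$. In that case,

$$T1_{\mathcal E}\le\min\{C\beta(K+x^2),\ \eta(1+2K+4x)\}\le(1+x)/10.$$

The last inequality uses the first term when $x\le K$, with $c_1$ small, and the second when $x>K$. It follows that

$$\tilde{\mathbb E}[e^{2T}1_{\mathcal E}]\le C.\tag{6}$$

**Step 4: the bad event.** Since $M_4\le\eta mM_2+Q[\xi^41\{\xi^2>\eta m\}]$, the last term exceeds $\eta m$ on $\mathcal E^c$. Under the untilted law, each $\xi(y)$ is centred normal with variance at most $4\lambda$. Markov's and the Cauchy–Schwarz inequalities give

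$$\mathbb P(\mathcal E^c)\le C\frac{\lambda^2}m e^{-\eta/(16\beta)}\le C\beta e^{-5K},\tag{7}$$

where we used $\lambda\le e^K$ and took $c_1\le\eta/96$.

As $W$ is real, (4)–(7) yield

$$|W(Q)-e^{-D/2}|\le e^{-D/2}\,\tilde{\mathbb E}[(Te^T+M_3^2/m)1_{\mathcal E}]+2\mathbb P(\mathcal E^c)\le C\beta Ke^{-D/2}.$$

Decrease $c_1$ so that $C\beta K\le1/2$.

**Step 5: the derivative.** Both $Q$ and $\mu_Q$ vary, so

$$\dot\chi=Q\Big[g\Big(e^{\mathrm i\xi/\sqrt m}-1-\frac{\mathrm i\xi}{\sqrt m}\Big)\Big]+\frac{\mathrm i(1-\chi)}{\sqrt m}Q[g\xi].$$

Using $|1-\chi|\le\sqrt{M_2/m}$ and $M_2\le M_4^{1/2}$, we get $|m\dot\chi|\le\frac32M_4^{1/2}\|g\|_{L^2(Q)}$. By (4)–(7) and $\mathbb EM_4\le48\lambda^2$,

$$\mathbb E\big[|\chi|^{m-1}M_4^{1/2}\big]\le Ce^{-D/2}\sqrt{\lambda K}+C\lambda e^{-5K/2}\le Ce^{-D/2}\sqrt{\lambda K}.$$

Finally, $\dot W=\mathbb E[m\chi^{m-1}\dot\chi]$ and $e^{-D/2}\le2W(Q)$. $\square$

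### A.3 Lemma 5

Let $\Sigma=\Sigma_{P_0}$ and $B=(\Sigma+\lambda^{-1}\mathrm{Id})^{-1}$. Put $\dot\mu_j=P_0[s_j\phi]$, and let $\mathsf H$ be the Gram matrix of $\dot\mu_1,\dots,\dot\mu_d$. Define the inner product

$$\langle f,u\rangle_\lambda=P_0[\bar f\bar u]+\lambda^{-1}\langle f,u\rangle=\langle f,B^{-1}u\rangle.$$

The normal equations for $s_\lambda$ read

$$\langle s_{\lambda,j},u\rangle_\lambda=P_0[s_ju]\qquad\text{for all }u\in\mathcal H.\tag{8}$$

Thus $s_{\lambda,j}=B\dot\mu_j$ and $(J_\lambda)_{jl}=\langle s_{\lambda,j},s_{\lambda,l}\rangle_\lambda=\langle\dot\mu_j,B\dot\mu_l\rangle$. The minimum value is

$$\|s_j-\bar s_{\lambda,j}\|_2^2+\lambda^{-1}\|s_{\lambda,j}\|^2=(\mathcal I-J_\lambda)_{jj}>0.\tag{9}$$

**Lemma 5.** *Under Assumptions 1 and 2:*

*(i) $\mathsf H$ is positive definite, $\|\mu_\theta-\mu_0\|\gtrsim|t|$ on $\Theta$, and the eigenvalues of $J_\lambda$ are of order $\min\{1,\lambda\}$.*

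*(ii) As $\lambda\to\infty$, we have $J_\lambda\to\mathcal I$, $\bar s_\lambda\to s$ in $L^2(P_0)$, and $K_\lambda=o(\lambda)$. As $\lambda\to0$, we have $J_\lambda/\lambda\to\mathsf H$ and $\psi_\lambda\to\psi_0:=\mathsf H^{-1}\dot\mu$ in $\mathcal H^d$.*

*(iii) For each $v$, $\psi_\lambda$ minimises $\|v^\top\psi\|_\lambda$ subject to $P_0\psi s^\top=\mathrm{Id}$. The matrix $V_\lambda$ is non-increasing.*

*Proof.* Suppose a centred $g\in L^2(P_0)$ is orthogonal to $\mathcal H$. The positive and negative parts of $gP_0$ have equal masses and equal embeddings, so $g=0$ by Assumption 1. Hence $\{\bar f:f\in\mathcal H\}$ is dense among centred functions. Taking $g=v^\top s$ shows that $\mathsf H$ is positive definite.

Assumption 2 gives $\mu_\theta-\mu_0=t^\top\dot\mu+O(|t|^2)$. This proves the lower bound on $\|\mu_\theta-\mu_0\|$ near $\theta_0$. Elsewhere it follows from separation and boundedness of $\Theta$.

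We have $\frac\lambda{1+\lambda}\mathsf H\preceq J_\lambda\preceq\lambda\mathsf H$. Applying (9) to linear combinations of $s$ gives $J_\lambda\preceq\mathcal I$. This proves (i).

By density, the minimum in (9) tends to zero as $\lambda\to\infty$. Also $\lambda^{-1}\sum_j\log(1+\lambda\sigma_j)\to0$ by dominated convergence, where $\sigma_j$ are the eigenvalues of $\Sigma$. As $\lambda\to0$, $B/\lambda\to\mathrm{Id}$ in operator norm. This proves (ii).

By (8), the constraint in (iii) makes $\psi-\psi_\lambda$ orthogonal to $s_\lambda$ in $\langle\cdot,\cdot\rangle_\lambda$, which proves optimality. For $\lambda<\lambda'$, put $x=v^\top(V_\lambda-V_{\lambda'})v$. Optimality at $\lambda$ and at $\lambda'$ gives

$$\lambda x\le\|v^\top\psi_{\lambda'}\|^2-\|v^\top\psi_\lambda\|^2\le\lambda'x.$$

Hence $x\ge0$. $\square$

### A.4 Lemma 6

**Lemma 6.** *Let $L\ge1$. For $\tau\in[0,1]$, let $\nu_\tau\propto\nu_0e^{\tau v}$ be positive $C^2$ densities on $[-1,1]$ with $(\log\nu_\tau)''\ge-L$. Then $\nu_\tau\le3\sqrt L$ on $[-3/4,3/4]$. If $|v'|\ge b>0$, and the means of $\nu_0$ and $\nu_1$ lie in $[-1/2,1/2]$, then these means differ by at least $b/(256L)$.*

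*Proof.* The curvature bound and the arithmetic–geometric mean inequality give

$$\nu_\tau(x+u)+\nu_\tau(x-u)\ge2\nu_\tau(x)e^{-Lu^2/2}.$$

Integrating over $0\le u\le1/(4\sqrt L)$ proves the density bound.

Suppose $\nu_\tau$ has mean in $[-1/2,1/2]$ and standard deviation $\sigma$. If $\sigma\le1/8$, Chebyshev's inequality gives $3/4\le4\sigma\cdot3\sqrt L$. So in every case $\sigma^2\ge1/(256L)$.

The derivative of the mean in $\tau$ is $\operatorname{Cov}_{\nu_\tau}(\theta,v(\theta))$. It has constant sign and absolute value at least $b\sigma^2$. All intermediate means therefore lie in $[-1/2,1/2]$, and we integrate over $\tau$. $\square$

We apply this lemma through the implication

$$\partial_\theta^2\log p_\theta\ge-c\quad\Longrightarrow\quad(\log Z)''\ge-cm.\tag{10}$$

It holds because $Z(\theta)e^{cm\theta^2/2}$ is then a mixture of log-convex functions.

## B Proofs of Main Results

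### B.1 Theorem 1

Part (i) was proved in Lemma 3. First let $\mathcal H$ be finite-dimensional, and take $c_0=c_1/25$. Part (ii) follows from Lemma 4.

For (iii), let $Q_u=(1-u)Q+uQ'$ and $g_u=(q'-q)/q_u$. Then

$$\|g_u\|_{L^2(Q_u)}^2\le\frac{2d_H^2(Q,Q')}{\min\{u,1-u\}},\qquad\text{so}\qquad\int_0^1\|g_u\|_{L^2(Q_u)}\,\mathrm du\le4d_H(Q,Q').$$

Put $K(u)=1+\log(1+\lambda)+D_\lambda(Q_u)$. The bound on $\dot D$ gives $|\partial_u\sqrt{K(u)}|\le\sqrt\lambda\|g_u\|_{L^2(Q_u)}$. Hence $K(u)\le25K$ along the path. Apply Lemma 4 at each $Q_u$ with $25K$ in place of $K$, and integrate.

For general $\mathcal H$, project $\phi$ onto the first $j$ vectors of an orthonormal basis. Projection does not increase $D_\lambda$, so the hypotheses hold with the same $K$. As $j\to\infty$, $W$ converges by dominated convergence, and $D_\lambda$ converges because the covariances converge in trace norm. The constants do not depend on $j$. $\square$

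### B.2 Theorem 2

If $m\gtrsim n^{2/3}$, then $nK_\lambda/m^2\to0$. Indeed, $K_\lambda$ is bounded when $\lambda$ is, and $nK_\lambda/m^2=o(n^2/m^3)$ along any subsequence with $\lambda\to\infty$.

**Step 1: scales.** Write

$$K=K_\lambda,\qquad\kappa=\min\{1,\sqrt\lambda\},\qquad\gamma=\sqrt{K/(1+\lambda)},\qquad b_n=(1+\lambda)/r.$$

Then $m\kappa^2\asymp r$, $\gamma\lesssim1$ and $\sqrt\lambda\,\gamma\le\kappa\sqrt K$. The hypothesis implies $b_nK\to0$. In particular, $\epsilon_n:=K/\sqrt r\to0$, because $\epsilon_n^2\lesssim b_nK$.

For $u\in\mathcal H$, the definition of $\|\cdot\|_\lambda$ and (9) give

$$\|\bar u\|_2\le\kappa\|u\|_\lambda,\qquad\|\bar u\|_\infty\le2\sqrt\lambda\|u\|_\lambda,\qquad\|s_\lambda\|\le\sqrt K,\qquad\|s-\bar s_\lambda\|_2\lesssim\gamma.\tag{11}$$

Let $z=B(a-\mu_0)$, so that $\langle z,u\rangle_\lambda=\langle a-\mu_0,u\rangle$. If $\Delta_n=0$, then

$$\mathbb E\|z\|_\lambda^2=\operatorname{tr}(B\Sigma)/n\le\min\{K,\lambda\}/n\lesssim\gamma^2/m.$$

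Also $\|B\Delta_n\|_\lambda^2\le\lambda\|\Delta_n\|^2=O_p(\gamma^2/m)$. We may therefore work on an event of probability arbitrarily close to one on which

$$\|z\|_\lambda\lesssim\gamma/\sqrt m,\qquad\|a-\mu_0\|\lesssim n^{-1/2}.$$

Put $h=\sqrt r\,t$, $R=(1+|h|)/\sqrt r$ and $h_n=(K/b_n)^{1/4}$. Steps 2–4 are uniform over $|h|\le h_n$. In this region $\sqrt{1+\lambda}\,R\to0$, that is,

$$\sqrt KR=o(\gamma).\tag{12}$$

**Step 2: the gradient of $\Phi$.** Let $f^\circ=z-t^\top s_\lambda$, and let $\mathcal B=\{f:\|f-f^\circ\|_\lambda\le\kappa\gamma R\}$. By (11) and Lemma 5(i), every $f\in\mathcal B$ satisfies

$$\|f\|_\lambda\lesssim\kappa R,\qquad\|f\|\lesssim\sqrt KR.\tag{13}$$

We claim that every $f$ satisfying (13) obeys

$$|\Phi'(f)[u]-\langle f^\circ-f,u\rangle_\lambda|\lesssim\kappa\sqrt KR^2\|u\|_\lambda\qquad\text{for all }u\in\mathcal H.\tag{14}$$

Let $\mathrm dQ_f\propto e^f\mathrm dP_\theta$. By (8), the difference on the left is $P_0[(t^\top s+\bar f)\bar u]-Q_f\bar u$.

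Write $\delta=\sqrt{p_\theta}-\sqrt{p_0}=\frac12\sqrt{p_0}\,t^\top s+\rho$, where $\int\rho^2\lesssim|t|^4$. Define

$$\begin{aligned}F&=p_\theta e^{\bar f}-p_0(1+t^\top s+\bar f)\\&=p_0(e^{\bar f}-1-\bar f)+2\sqrt{p_0}\,\delta(e^{\bar f}-1)+2\sqrt{p_0}\,\rho+\delta^2e^{\bar f}.\end{aligned}$$

Since $\|\bar f\|_\infty=o(1)$,

$$|F|\lesssim\sqrt{p_0}\,|\rho|+p_0\{\bar f^2+(t^\top\bar s_\lambda)^2\}+p_0\{t^\top(s-\bar s_\lambda)\}^2+\rho^2.$$

Thus $\int|F|\lesssim R^2$. Both $\bar f$ and $t^\top\bar s_\lambda$ have supremum norm $O(\sqrt KR)$ and $L^2(P_0)$ norm $O(R)$. With (11) and (12), this gives

$$\int|F\bar u|\lesssim\sqrt KR^2\|\bar u\|_2+\gamma^2R^2\|\bar u\|_\infty\lesssim\kappa\sqrt KR^2\|u\|_\lambda.$$

Claim (14) now follows from

$$Q_f\bar u=\frac{P_0[(t^\top s+\bar f)\bar u]+\int F\bar u}{1+\int F}.$$

**Step 3: the implicit loss.** On the boundary of $\mathcal B$, (12) and (14) give $\Phi'(f)[f-f^\circ]<0$. By concavity, $f_\theta\in\mathcal B$. Applying (14) at $f_\theta$ gives $\|f_\theta-f^\circ\|_\lambda\lesssim\kappa\sqrt KR^2$.

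The whole segment from $0$ to $f_\theta$ satisfies (13), and $\Phi(0)=0$. Integrating (14) along it gives

$$\mathsf G_\lambda(\theta,a)=\tfrac12\|f^\circ\|_\lambda^2-\tfrac12\|f_\theta-f^\circ\|_\lambda^2+O(\kappa^2\sqrt KR^3).$$

Therefore

$$m\mathsf G_\lambda(\theta,a)=\frac m2\|z-t^\top s_\lambda\|_\lambda^2+O(r\sqrt KR^3).\tag{15}$$

**Step 4: the factor $W$.** Take $f=f_\theta$. Since $f\in\mathcal B$, (11) gives $\|t^\top s+\bar f\|_2\lesssim\gamma R$. Now

$$\sqrt{p_\theta}\,e^{\bar f/2}-\sqrt{p_0}=\tfrac12\sqrt{p_0}(t^\top s+\bar f)+\rho+\sqrt{p_0}(e^{\bar f/2}-1-\bar f/2)+\delta(e^{\bar f/2}-1).$$

Its $L^2$ norm is $O(\gamma R+\sqrt KR^2)=O(\gamma R)$. Normalising a vector at most doubles its distance from a unit vector, so $d_H(Q_\theta,P_0)\lesssim\gamma R$. In particular, $\lambda d_H^2(Q_\theta,P_0)=o(K)$. Since $\lambda K/m\to0$, Theorem 1 gives

$$|\log W(Q_\theta)-\log W(P_0)|\lesssim KR,\qquad W(P_0)\gtrsim e^{-K}.\tag{16}$$

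The quadratic in (15) is minimised at $\theta=\tilde\theta_n$ and has Hessian $mJ_\lambda$. Let

$$g_n(h)=\exp\{-\tfrac m2(\theta-\tilde\theta_n)^\top J_\lambda(\theta-\tilde\theta_n)\}.$$

Because $m\|z\|_\lambda^2\lesssim1$, this Gaussian kernel in $h$ has a bounded centre. By Lemma 5(i), the eigenvalues of its precision are bounded above and away from zero. Combining (15), (16) and the prior condition gives

$$\pi(\theta)Z(\theta)=A_ng_n(h)e^{\varrho(h)},\qquad A_n\gtrsim e^{-K},\qquad|\varrho(h)|\lesssim KR+r\sqrt KR^3,$$

where $A_n$ does not depend on $\theta$. The remainder is both $O(\epsilon_n(1+|h|)^3)$ and $o(1)(1+|h|)^2$. Using $|e^\varrho-1|\le|\varrho|e^{|\varrho|}$, we obtain

$$\int_{|h|\le h_n}(1+|h|)\,|\pi Z/A_n-g_n|\,\mathrm dh\lesssim\epsilon_n.\tag{17}$$

**Step 5: tails.** For $|h|>h_n$, (2) and Lemma 5(i) give $Z(\theta)\le e^{-c|h|^2}$ for some $c>0$. Setting $\pi=0$ outside $\Theta$, the integral in (17) taken over $|h|>h_n$ is thus $O(e^{K-c'h_n^2})$ for some $c'>0$.

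We have $K=o(h_n^2)$ and $\log r\le K+\log(1/b_n)=o(h_n^2)$. The tail integral is therefore $O(r^{-1/2})$, and (17) holds over all of $\mathbb R^d$. Normalising proves both claims. $\square$

**The exact measure.** On the same event, $\mathsf L_n(\theta)=\frac n2\|a-\mu_0-t^\top\dot\mu\|^2+O(n(|t|+n^{-1/2})^3)$. The integration and tail arguments above, with $r=n$ and $K=1$, show that

$$\big\|\pi(\cdot\mid\mathsf L_n)-\mathcal N\big(\theta_0+\langle\psi_0,a-\mu_0\rangle,(\omega n\mathsf H)^{-1}\big)\big\|_{\rm TV}=o_p(1),\tag{18}$$

and that the two means differ by $o_p(n^{-1/2})$.

### B.3 Corollary 1

If $m\gtrsim n^{3/4}$ and $\lambda\to\infty$, then $\sqrt nK_\lambda/m=o(n^{3/2}/m^2)\to0$. For bounded $\lambda$ the condition is immediate. It implies the hypothesis of Theorem 2, which gives $\sqrt n(\bar\theta_n-\tilde\theta_n)=o_p(1)$.

By Lemma 5, $\bar\psi_\lambda$ converges in $L^2(P_0)$, with limit $\mathcal I^{-1}s$ when $\lambda_*=\infty$. Part (i) follows from the central limit theorem, Lemma 5(iii) and (18).

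If $\lambda_*=\infty$, then $\sqrt n|\langle\psi_\lambda,\Delta_n\rangle|=O_p(\sqrt{K_\lambda/\lambda})=o_p(1)$. Hence

$$\sqrt n(\tilde\theta_n-\hat\theta_n)=o_p(1).\tag{19}$$

Note that (19) needs only Assumptions 1–3 and $\lambda\to\infty$. By Theorem 2, the rescaled law is within $o_p(1)$ of $\mathcal N(\hat\theta_n,(n\mathcal I)^{-1})$.

The Bayes posterior has the same approximation by van der Vaart (1998, Theorem 10.1). That theorem requires differentiability in quadratic mean, nonsingular information, and a prior density that is positive and continuous at $\theta_0$. It also requires uniformly consistent tests of $\theta_0$ against $|t|>\delta$, for each $\delta>0$. Thresholding $\|\mu_{P_n}-\mu_0\|$ provides these tests, since $\mathbb E_\theta\|\mu_{P_n}-\mu_\theta\|^2\le1/n$. $\square$

### B.4 Theorem 3

**Sufficiency.** Part (i) follows from Theorem 2, (19) and $J_\lambda\to\mathcal I$. Part (ii) is Corollary 1(ii). Part (iii) follows from Theorem 2, (18) and the limits as $\lambda\to0$ in Lemma 5.

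**Necessity of $m\ll n$ in (i) and (ii).** Otherwise $\lambda\to\lambda_*<\infty$ along a subsequence. By (9) and Lemma 5, the limit of $J_\lambda$ differs from $\mathcal I$, so Theorem 2 rules out (i).

For (ii), take a normal location model with a Gaussian kernel. The function $\psi_{\lambda_*}$ is bounded, whereas $s$ is not. So $\sqrt n(\bar\theta_n-\hat\theta_n)$ has a nondegenerate normal limit along the subsequence.

**A model for the remaining claims.** Let $\mathcal Y=\{-1,1\}^{\mathbb N}$, with points $x=(x^1,x^2,\dots)$. Let $\Theta=[-1,1]$ with the uniform prior, and let $\theta_0=0$. Under $P_\theta$ the coordinates are independent, with

$$P_\theta(x^i=1)=(1+2^{-i}\theta)/2.$$

The density with respect to $P_0$ is $\prod_i(1+2^{-i}\theta x^i)$. Its logarithm and the first two derivatives of its logarithm are uniformly bounded, and $\partial_\theta^2\log p_\theta\ge-2$. The information is $1/3$. This is a regular problem for every bounded characteristic kernel, and (10) gives $(\log Z)''\ge-2m$.

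**Necessity in (iii).** Use this model with any characteristic kernel, and suppose $\lambda\to\lambda_*>0$ along a subsequence.

If $\lambda_*=\infty$, Lemma 6 bounds the density of $\overline\pi$ near zero by $3\sqrt{2m}=o(\sqrt n)$. So $\overline\pi$ cannot approach the Gaussian in (18).

If $\lambda_*<\infty$, the ratio of the precisions in Theorem 2 and (18) tends to $\langle\dot\mu,(\mathrm{Id}+\lambda_*\Sigma)^{-1}\dot\mu\rangle/\|\dot\mu\|^2$. This is less than one. Indeed, $\Sigma\dot\mu=0$ would make $\dot\mu$ constant $P_0$-almost surely, and then $\|\dot\mu\|^2=P_0[s\dot\mu]=0$.

**Necessity of the lower thresholds.** Fix $\alpha\in\{2/3,3/4\}$, and suppose $m/n^\alpha\to0$ along an infinite set $\mathcal S$ of sample sizes. If $\alpha=2/3$, we may assume $m\to\infty$, since otherwise the Gaussian in (i) keeps mass outside $\Theta$. For a density $\nu$ on $\Theta$, define

$$\begin{aligned}E_n(\nu)&=\|\nu-\mathcal N(\hat\theta_n,3/m)\|_{\rm TV},&e_j&=1/30,&&\text{if }\alpha=2/3,\\E_n(\nu)&=\sqrt n\,\Big|\int\theta\,\nu(\theta)\,\mathrm d\theta\Big|,&e_j&=j,&&\text{if }\alpha=3/4.\end{aligned}$$

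It suffices to construct one kernel and sample sizes $n_j\uparrow\infty$ such that $\mathbb P\{E_{n_j}(\overline\pi)>e_j\}\ge1/3$ for all $j$.

*The kernel.* We choose integers $0=L_0<L_1<\cdots$, weights $0<w_j\le2^{-j}$ and bits $\tau_j\in\{0,1\}$. Set $k=\sum_jw_jk_j$, where

$$k_j(x,\tilde x)=\tfrac12\big(1+\tau_j1\{x^{L_{j-1}+1}=1\}\big)\,1\{x^l=\tilde x^l\text{ for all }l\le L_j\}.$$

This kernel is continuous, positive semi-definite and bounded by one. It is characteristic, because zero MMD forces all cylinder probabilities to agree.

*An exact tilt.* Suppose the first $j-1$ terms and $w_j$ have been chosen, and put $i=L_{j-1}+1$. Let $\nu_0$ be the implicit target for the kernel $\sum_{l<j}w_lk_l$. Fix $n$ and the data, add the term $w_jk_j$, and let $L_j\to\infty$.

The pseudo-observations are almost surely distinct from one another and from the data. Up to a constant depending on neither $\theta$ nor $U_{1:m}$, the new contribution to $\omega\mathsf L_{m,n}$ therefore tends to

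$$\frac{\omega nw_j\tau_j}{4m^2}\sum_{l=1}^m1\{U_l^i=1\}.$$

Coordinate $i$ is independent of all coordinates used by the earlier terms. By dominated convergence, the implicit target tends in total variation to $\nu_{\tau_j}$, where $\nu_\tau\propto\nu_0e^{\tau v}$ and

$$v(\theta)=m\log\Big\{1-q\,\frac{1+2^{-i}\theta}2\Big\},\qquad q=1-e^{-\omega nw_j/(4m^2)}.$$

The expression in braces lies in $[1/4,1]$. Hence $v''\ge-m$ and $v'\le-b$, where

$$b=2^{-i-1}qm\ge c_j\,m\min\{1,n/m^2\}.$$

Here $c_j>0$ depends on neither $n$ nor the data.

*One of the two bits fails.* We claim that, for all large $n\in\mathcal S$ and every data set,

$$\max\{E_n(\nu_0),E_n(\nu_1)\}>3e_j.\tag{20}$$

For $\alpha=3/4$, apply Lemma 6 with $L=3m$. At least one of the two means has absolute value at least $\min\{1/2,\ b/(1536m)\}$. Since $\sqrt n\min\{1,n/m^2\}\to\infty$ along $\mathcal S$, (20) follows.

For $\alpha=2/3$, put $\sigma=\sqrt{3/m}$ and $A_\pm=\hat\theta_n\pm[\sigma,2\sigma]$. If both distances are at most $1/10$, then all four numbers $\nu_0(A_\pm)$ and $\nu_1(A_\pm)$ lie in $[0.03,0.24]$. The bound on $v'$ then gives

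$$e^{2\sigma b}\le\frac{\nu_1(A_-)\,\nu_0(A_+)}{\nu_0(A_-)\,\nu_1(A_+)}\le64.$$

But $\sigma b\ge c_j\min\{\sqrt m,\ n/m^{3/2}\}\to\infty$ along $\mathcal S$. This proves (20).

*The induction.* Choose $n_j\in\mathcal S$, larger than $n_{j-1}$, at which (20) holds. One value of $\tau_j$ then satisfies $\mathbb P\{E_{n_j}(\nu_{\tau_j})>3e_j\}\ge1/2$. Fix that value.

The functional $E_{n_j}$ is Lipschitz in total variation. We can therefore fix a finite $L_j$ such that the implicit target for $\sum_{l\le j}w_lk_l$ has $E_{n_j}>2e_j$ with probability at least $1/3$.

Adding a kernel bounded by $\varepsilon$ changes $\omega\mathsf L_{m,n_j}$ by at most $2\omega n_j\varepsilon$. So there is $\varepsilon_j>0$ such that adding any kernel bounded by $\varepsilon_j$ changes $E_{n_j}$ by at most $e_j$, for every data set. Require $w_l\le2^{-l}\varepsilon_j$ for all $l>j$. Each weight faces only finitely many such constraints, so the induction continues. The resulting kernel has the required property. $\square$

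### B.5 Theorem 4

**Part (i).** Put $r_n=\omega n/(1+\lambda)$, which tends to infinity. Let $\widehat{\mathsf R}(\theta)=(1+\lambda^{-1})\mathsf G_\lambda(\theta,a)$. By Theorem 1(i),

$$\sup_\theta|r_n^{-1}\log Z(\theta)+\widehat{\mathsf R}(\theta)|\le\frac{1+\lambda}{2m}\to0.$$

The triangle inequality in (1) gives

$$\sup_\theta|\widehat{\mathsf R}^{1/2}-\mathsf R_\lambda^{1/2}|\le\sqrt{(1+\lambda)/2}\,\|a-\mu_0\|=o_p(1).$$

We next show that $\mathsf R_\lambda\to\mathsf R_{\lambda_*}$ uniformly. For $\lambda_*=0$ this follows from (2). For $0<\lambda_*<\infty$ it holds because $\mathsf G_\lambda(\theta,\mu_0)$ is $2$-Lipschitz in $\lambda$.

For $\lambda_*=\infty$, fix $\theta$. The quantity $\mathsf G_\lambda(\theta,\mu_0)$ increases in $\lambda$ and is at most $\mathsf R_\infty(\theta)$. The minimisers in (1) thus have bounded relative entropy, and their embeddings tend to $\mu_0$. Their densities are uniformly integrable, hence relatively weakly compact in $L^1(P_\theta)$. Every weak limit is the density of $P_0$, by Assumption 1. Lower semicontinuity of relative entropy gives $\mathsf G_\lambda(\theta,\mu_0)\uparrow\mathsf R_\infty(\theta)$.

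Each $\mathsf G_\lambda(\cdot,\mu_0)$ is continuous, because the maximum in Lemma 3 can be restricted to $\|f\|\le2\lambda$. Dini's theorem makes the convergence uniform.

Thus $-r_n^{-1}\log Z\to\mathsf R_{\lambda_*}$ uniformly in probability. Outside any neighbourhood of $\theta_*$, the limit exceeds its minimum by some $3\varepsilon>0$. On a set of positive prior mass, it is within $\varepsilon$ of its minimum. The posterior mass outside the neighbourhood is therefore $O_p(e^{-\varepsilon r_n})$.

**Part (ii).** Substituting $f=\lambda u$ in Lemma 3 gives

$$\frac{\mathsf G_\lambda(\theta,a)}\lambda=\max_{u\in\mathcal H}\Big\{\langle u,a\rangle-\int_0^1\frac{P_\theta[ue^{\tau\lambda u}]}{P_\theta e^{\tau\lambda u}}\,\mathrm d\tau-\frac{\|u\|^2}2\Big\}.$$

For $\theta$ near $\theta_*$, the objective is jointly $C^2$ in $(u,\theta,a,\lambda)$, including at $\lambda=0$. Its Hessian in $u$ is at most $-\mathrm{Id}$. By the implicit function theorem, the maximiser is $C^1$ near $(\theta_*,\mu_0,\lambda_*)$. By the envelope formula, the maximum is $C^2$ there.

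Almost surely $a\to\mu_0$, so $\check\theta_n\to\theta_*$ by the uniform convergence above. Taylor's theorem gives

$$r_n\{\widehat{\mathsf R}(\check\theta_n+h/\sqrt{r_n})-\widehat{\mathsf R}(\check\theta_n)\}\to\tfrac12h^\top\mathsf H_*h.$$

The left side is at least $c|h|^2$ while the argument stays in a fixed small ball around $\theta_*$.

The factor $W(Q_\theta)$ is bounded above and away from zero. The measure $Q_\theta$ is Hellinger-continuous in $(\theta,a,\lambda)$. Theorem 1(iii) with $K=1+2\lambda$ therefore gives $W(Q_{\check\theta_n+h/\sqrt{r_n}})/W(Q_{\check\theta_n})\to1$. Dominated convergence inside the ball, and part (i) outside it, complete the proof. $\square$

## C Applications

### C.1 Lemma 1

Rescale so that $k(y,y')=e^{-|y-y'|^2/2}$. The functions $\phi_\alpha(y)=e^{-|y|^2/2}y^\alpha/\sqrt{\alpha!}$, indexed by multi-indices, form an orthonormal basis of $\mathcal H$. For an integer $j\ge1$,

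$$\sum_{|\alpha|\ge j}\phi_\alpha(y)^2=\mathbb P\{\mathrm{Poisson}(|y|^2)\ge j\}\le\min\{1,e^{(e-1)|y|^2-j}\}.$$

Splitting at $|y|^2=j/4$ shows that the $P_0$-expectation is $O(e^{-c'\sqrt j})$ for some $c'>0$. There are at most $j^p$ multi-indices with $|\alpha|<j$. The eigenvalues of $\Sigma$ beyond the first $j^p$ therefore sum to $O(e^{-c'\sqrt j})$, and

$$D_\lambda(P_0)\le j^p\log(1+\lambda)+C\lambda e^{-c'\sqrt j}.$$

Take $j$ to be a large multiple of $\log^2(e+\lambda)$.

Gaussian convolution is invertible on polynomials of each bounded degree. So each score component has the form $s_l(y)=\int k(y,x)q(x)\,\mathrm dx$ for a polynomial $q$. For $\rho\ge1$, put

$$f=\int_{|x|\le\rho}\phi(x)q(x)\,\mathrm dx,\qquad\text{so that}\qquad\|f\|\le C\rho^C.$$

The difference $|s_l-f|$ is at most $Ce^{-c'\rho^2}$ on $|y|\le\rho/2$, and at most $C(1+|y|)^C$ everywhere. The exponential moment gives $\|s_l-\bar f\|_2\le\|s_l-f\|_2\le Ce^{-c''\rho}$ for some $c''>0$. Since (9) is a minimum,

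$$\lambda(\mathcal I-J_\lambda)_{ll}\le C\lambda e^{-2c''\rho}+C\rho^{2C}.$$

Take $\rho$ to be a large multiple of $\log(e+\lambda)$. $\square$

### C.2 Lemma 2

By (10), $(\log Z)''\ge-m$. Apply Lemma 6 with $v(\theta)=\theta$ and $L=m$. For every data set, either one of the two posterior means lies outside $[-1/2,1/2]$, or they differ by at least $1/(256m)$. Along a subsequence with $m\lesssim\sqrt n$, they cannot both equal $\hat\theta_n+o_p(n^{-1/2})$. $\square$
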